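# Entropy Growth in Self-Attention Dynamics via Degree Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Zimin, Kutakh, Polyanskiy and Rigollet that entropy grows linearly along the Wasserstein gradient flow of a positive semi-definite interaction energy on the sphere. Existing proofs expand the kernel in spherical harmonics and rely on Schoenberg's theorem for the signs of the coefficients. We use the kernel only as an inner product. One orthogonal projection lowers the degree of a polynomial without increasing the relevant quadratic form, and the theorem follows by induction. The argument works in every dimension, covers every initial density of finite entropy, and gives the sharp constant.

## 1. Introduction

A transformer (Vaswani et al., 2017) updates each token by letting it interact with all the others. With depth playing the role of time, the distribution of tokens follows a flow on probability measures (Sander et al., 2022; Geshkovski et al., 2025). Idealized versions of this flow form clusters, and recent work describes both their emergence and the time scales involved (Geshkovski et al., 2023; 2024; Chen et al., 2025).

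Entropy offers a convenient way to measure this concentration. For the Kuramoto model, Benedetto et al. (2015) computed its production exactly. Zimin et al. (2025, Theorem 2.1) treated all spherical positive semi-definite kernels and bounded the entropy production from below by the excess interaction energy. Lin & Rigollet (2026, Theorem 1.3) proved the corresponding inequality for the descending flow on a closed manifold, for kernels that are diagonal and nonnegative in a Laplace eigenbasis. On the sphere, both proofs rest on the theory of spherical harmonics and on the description of positive semi-definite kernels by Schoenberg (1942).

We show that this theory can be dispensed with. Beyond calculus, our proof uses an orthogonal projection in finite dimension and the Weierstrass approximation theorem.

## 2. Entropy in self-attention dynamics

Let $d\ge 2$ and let $\sigma$ be the uniform probability measure on $\mathcal S=\mathcal S^{d-1}$. The operators $\nabla$, $\operatorname{div}$ and $\Delta$ are those of the sphere. Given a kernel $K$, write $k(x,y)=K(\langle x,y\rangle)$ and define the interaction energy

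$$E_K[\mu]=\frac12\iint k(x,y)\,d\mu(x)\,d\mu(y). \tag{1}$$

We take $k$ of class $C^2$ on $\mathcal S\times\mathcal S$, as is implicit in Zimin et al. (2025) and explicit in Lin & Rigollet (2026); see Appendix B.2 for rougher kernels. The kernel is *spherical positive semi-definite* if every matrix $(k(x_i,x_j))_{i,j}$ is positive semi-definite. Since $k$ is continuous, this amounts to $\iint k\,d\nu\,d\nu\ge0$ for all finite signed measures $\nu$. We call it *strictly positive* if, in addition, the inequality is strict for every $\nu\neq0$ of total mass zero.

The ascending Wasserstein gradient flow of $E_K$ is $\mu_t=(X_t)_\#\mu_0$, where $X_0=\mathrm{id}$ and

$$\partial_tX_t=v_t\circ X_t,\qquad v_t(x)=\int\nabla_xk(x,y)\,d\mu_t(y). \tag{2}$$

The interaction is Lipschitz, so (2) has a unique global solution (Dobrushin, 1979). Unnormalized self-attention corresponds to $K(z)=e^{\beta z}/\beta$ with $\beta>0$. For $d\mu=\rho\,d\sigma$, we define the entropy by

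$$H(\mu)=\int\rho\log\rho\,d\sigma\in[0,\infty].$$

**Theorem 2.1.** *Let $K$ be a spherical positive semi-definite kernel. Then $\sigma$ minimizes $E_K$ among probability measures. If $\mu_0$ has a density and $H(\mu_0)<\infty$, then along (2), for all $t\geq 0$,*

$$\partial_tH(\mu_t)\ \ge\ 2(d-1)\big(E_K[\mu_t]-E_K[\sigma]\big). \tag{3}$$

*In particular, $H(\mu_t)$ grows linearly whenever $E_K[\mu_0]>E_K[\sigma]$. For strictly positive kernels, including the attention kernel, this is the case for every such $\mu_0\ne\sigma$.*

Appendix A contains the proof. It also shows that an infinite initial entropy stays infinite, in which case there is no derivative to bound. The constant is optimal in every dimension: for $K(z)=z$, both sides of (3) equal $(d-1)\|\int x\,d\mu_t\|^2$, by (4) below.

The statement differs from the one printed in Zimin et al. (2025) in three respects.

1. **Sign.** That paper defines entropy as $-\int\rho\log\rho$, which is bounded above on the sphere and so cannot grow linearly. A minus sign is lost in its proof when the velocity field is substituted, and the inequality derived there concerns $H$. Benedetto et al. (2015) and Lin & Rigollet (2026) also use $H$.
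2. **Constant.** The printed constant is $d-1$. The energy gap is nonnegative, so (3) implies that bound. The factor $2$ is not new: it comes from the $\frac12$ in (1) and appears in Lin & Rigollet (2026).
3. **Linear rate.** For a degenerate kernel, $\mu_0\neq\sigma$ does not force any growth. The condition $E_K[\mu_0]>E_K[\sigma]$ is necessary as well as sufficient; see Appendix B.1.

## 3. Proving positivity via degree reduction

The difference between the two sides of (3) is a quadratic form $Q$ in the density. It can be written $Q(f,f)=B(Mf,f)$, where $B$ is the semi-inner product defined by the centered kernel and $M=-\Delta-(d-1)$. On a polynomial of degree $n\geq1$, the operator $M$ acts as a nonnegative scalar, up to terms of lower degree. As a result, projecting $f$ onto the polynomials of lower degree, orthogonally for $B$, cannot increase $Q(f,f)$. After $n$ projections we reach a constant, where $Q$ vanishes.

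Table 1 compares the ingredients. The earlier calculations are short once the harmonic expansion of the kernel and the signs of its coefficients are available. Degree reduction replaces those calculations together with the theory behind them. Its two inputs, the Laplacian of a monomial and the density of polynomials, are already needed in the usual construction of spherical harmonics.

| | Zimin et al. | Lin & Rigollet, on the sphere | This paper |
|---|---|---|---|
| Expansion of $k$ | Zonal harmonic series | Laplace eigenbasis and Funk–Hecke formula | None |
| Use of positivity | Schoenberg's theorem | Schoenberg's theorem | The definition |
| Origin of $d-1$ | Eigenvalues of $\Delta$ | Spectral gap of $\Delta$ | Laplacian of a monomial |
| Limiting step | Termwise Laplacian of a series | Spectral series | Weierstrass approximation |

*Table 1. Ingredients of the three proofs.*

The principle behind the projection is classical: a symmetric operator that does not raise degrees is diagonalized by orthogonal polynomials (see Bakry, 2014, Sections 3–4; Bakry et al., 2021). Our contribution is to apply it with the kernel's own form $B$ in place of the $L^2(\sigma)$ inner product, so that the kernel never has to be diagonalized. For strictly positive kernels, the pieces removed by the projections are spherical harmonics up to additive constants, although the proof does not use this. Two further steps are borrowed. We compute the entropy through the Jacobian of the flow, as Benedetto et al. (2015, Propositions 4.2–4.3) do on the circle, and we center the energy at $\sigma$ in the standard way (see, e.g., Bilyk et al., 2016).

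## 4. Conclusion

Linear entropy growth follows from three facts: the kernel defines a semi-inner product, the Laplacian is symmetric for it, and the Laplacian is triangular on polynomials. Together they give the sharp inequality without any expansion of the kernel. The third fact uses the structure of the sphere, so the argument does not replace the spectral approach of Lin & Rigollet (2026) on general manifolds.

## References

Bakry, D. Symmetric diffusions with polynomial eigenvectors. arXiv:1403.7468, 2014.

Bakry, D., Orevkov, S., and Zani, M. Orthogonal polynomials and diffusion operators. *Annales de la Faculté des Sciences de Toulouse: Mathématiques*, 30(5):985–1073, 2021.

Benedetto, D., Caglioti, E., and Montemagno, U. On the complete phase synchronization for the Kuramoto model in the mean-field limit. *Communications in Mathematical Sciences*, 13(7):1775–1786, 2015.

Bilyk, D., Dai, F., and Matzke, R. Stolarsky principle and energy optimization on the sphere. arXiv:1611.04420, 2016.

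Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. Quantitative clustering in mean-field transformer models. arXiv:2504.14697, 2025.

Dobrushin, R. L. Vlasov equations. *Functional Analysis and Its Applications*, 13(2):115–123, 1979.

Geshkovski, B., Letrouit, C., Polyanskiy, Y., and Rigollet, P. The emergence of clusters in self-attention dynamics. In *Advances in Neural Information Processing Systems*, 2023.

Geshkovski, B., Koubbi, H., Polyanskiy, Y., and Rigollet, P. Dynamic metastability in the self-attention model. Preprint, 2024.

Geshkovski, B., Letrouit, C., Polyanskiy, Y., and Rigollet, P. A mathematical perspective on transformers. *Bulletin of the American Mathematical Society*, 2025.

Lin, Z. and Rigollet, P. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

Sander, M. E., Ablin, P., Blondel, M., and Peyré, G. Sinkformers: Transformers with doubly stochastic attention. In *International Conference on Artificial Intelligence and Statistics*, pp. 3515–3530, 2022.

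Schoenberg, I. J. Positive definite functions on spheres. *Duke Mathematical Journal*, 9(1):96–108, 1942.

Vaswani, A., Shazeer, N., Parmar, N., Uszkoreit, J., Jones, L., Gomez, A. N., Kaiser, L., and Polosukhin, I. Attention is all you need. In *Advances in Neural Information Processing Systems*, 2017.

Zimin, A., Kutakh, A., Polyanskiy, Y., and Rigollet, P. Learning Gaussian mixture models via transformer measure flows. In *Methods and Opportunities at Small Scale (MOSS), ICML*, 2025.

## A. Proof of Theorem 2.1

**Entropy production.** The field $v_t$ and its spatial derivative are continuous in $(t,x)$. Hence $X_t$ is a $C^1$ diffeomorphism, and its Jacobian determinant $J_t$ obeys Liouville's formula $\partial_t\log J_t=(\operatorname{div}v_t)\circ X_t$. By a change of variables, $\mu_t$ has a density $\rho_t$ with $\rho_t\circ X_t=\rho_0/J_t$, so

$$H(\mu_t)=H(\mu_0)-\int\log J_t\,d\mu_0 .$$

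The integrand and its time derivative are bounded on bounded time intervals. When $H(\mu_0)<\infty$, we may therefore differentiate:

$$\partial_tH(\mu_t)=-\int\operatorname{div}v_t\,d\mu_t=-\iint\Delta_xk(x,y)\,d\mu_t(x)\,d\mu_t(y). \tag{4}$$

**Two symmetric forms.** By rotation invariance, $c=\int k(x,y)\,d\sigma(y)$ does not depend on $x$. Let $M=-\Delta-(d-1)$, and let $q=M_x(k-c)$, where $M$ acts in the variable $x$. For $f,g\in L^1(\sigma)$, set

$$B(f,g)=\iint (k(x,y)-c)f(x)g(y)\,d\sigma(x)\,d\sigma(y),$$

$$Q(f,g)=\iint q(x,y)f(x)g(y)\,d\sigma(x)\,d\sigma(y) .$$

The symmetric form $B$ vanishes when either argument is constant. For $f$ of mean zero, $B(f,f)\geq0$ by the hypothesis on $K$. Subtracting the mean then gives $B(f,f)\ge0$ for every $f$. For any probability measure $\mu$,

$$2\big(E_K[\mu]-E_K[\sigma]\big)=\iint(k-c)\,d\mu\,d\mu=\iint k\,d(\mu-\sigma)\,d(\mu-\sigma)\ge0, \tag{5}$$

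so $\sigma$ is a minimizer. By (4) and (5), inequality (3) says exactly that $Q(\rho_t,\rho_t)\ge0$.

Since $\Delta$ commutes with isometries, $q(Rx,Ry)=q(x,y)$ for every orthogonal matrix $R$. Taking for $R$ a reflection that exchanges $x$ and $y$ shows that $Q$ is symmetric. Integration by parts in $x$ gives

$$Q(f,g)=B(Mf,g)\qquad\text{for } f\in C^2(\mathcal S). \tag{6}$$

**Degree reduction.** Let $\mathcal P_n$ be the space of restrictions to $\mathcal S$ of polynomials of degree at most $n$. For a monomial $p$ of degree $m$, the polar formula $\Delta_{\mathbb R^d}=\partial_r^2+\frac{d-1}{r}\partial_r+\frac1{r^2}\Delta$ gives

$$-\Delta p=m(m+d-2)\,p-\Delta_{\mathbb R^d}\,p\qquad\text{on }\mathcal S.$$

The last term has lower degree. Thus $M$ maps each $\mathcal P_n$ into itself, and for $n\ge1$ and $f\in\mathcal P_n$,

$$Mf-a_nf\in\mathcal P_{n-1},\qquad\text{where } a_n=(n-1)(n+d-1)\ge0. \tag{7}$$

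We prove by induction on $n$ that $Q(f,f)\ge0$ for $f\in\mathcal P_n$. If $f$ is constant, then $Q(f,f)=0$ by (6). For $n\geq 1$, write $f=g+h$, where $g\in\mathcal P_{n-1}$ and $h\in\mathcal P_n$ is $B$-orthogonal to $\mathcal P_{n-1}$. (This is possible even if $B$ is degenerate. By Cauchy–Schwarz, the vectors $u$ with $B(u,u)=0$ are orthogonal to everything, so one can project in the quotient of $\mathcal P_n$ by these vectors.) By (6) and (7),

$$Q(g,h)=B(Mg,h)=0,\qquad Q(h,h)=B(Mh,h)=a_nB(h,h).$$

The symmetry of $Q$ and the induction hypothesis now give

$$Q(f,f)=Q(g,g)+a_nB(h,h)\ \ge\ Q(g,g)\ \ge\ 0.$$

Because $q$ is bounded, $Q$ is continuous on $L^1(\sigma)$, where polynomials are dense by the Weierstrass theorem. Hence $Q(\rho_t,\rho_t)\ge0$, which proves (3).

**Linear rate.** Differentiating $E_K[\mu_t]=\frac12\iint k(X_t(x),X_t(y))\,d\mu_0(x)\,d\mu_0(y)$ gives $\partial_tE_K[\mu_t]=\int\|v_t\|^2d\mu_t\ge0$. Combined with (3) and (4), this yields

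$$2(d-1)\big(E_K[\mu_0]-E_K[\sigma]\big)\,t\ \le\ H(\mu_t)-H(\mu_0)\ \le\ \|\Delta_xk\|_\infty\,t .$$

If $K$ is strictly positive and $\mu_0\ne\sigma$, the slope on the left is positive by (5). Finally, the attention kernel is strictly positive, since

$$\iint e^{\beta\langle x,y\rangle}\,d\nu(x)\,d\nu(y)=\sum_{m\ge0}\frac{\beta^m}{m!}\Big\|\int x^{\otimes m}\,d\nu(x)\Big\|^2$$

vanishes only if all moments of $\nu$ vanish, which forces $\nu=0$ by the Weierstrass theorem. ∎

## B. Remarks on the hypotheses

Neither remark is needed for the proof of Theorem 2.1.

### B.1. Degenerate kernels

Suppose that $E_K[\mu_0]=E_K[\sigma]$. Then $B(\rho_0,\rho_0)=0$ by (5), and Cauchy–Schwarz gives $B(f,\rho_0)=0$ for every $f$. The potential $\int k(\cdot,y)\,d\mu_0(y)$ is therefore constant, so $v_0=0$ and the flow is stationary. This can happen with $\mu_0\ne\sigma$, for example when $K(z)=z$ and $\rho_0(x)=d\cdot x_1^2$.

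### B.2. Continuous kernels

The smoothness may be placed on the density instead of the kernel. Let $K$ be continuous and positive semi-definite, and write $Tf(x)=\int k(x,y)f(y)\,d\sigma(y)$. Consider a solution of $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$, with $v_t=\nabla T\rho_t$, such that $t\mapsto\rho_t$ is continuous in $C^2(\mathcal S)$.

Differentiating the identity $Tf(Rx)=\int k(x,y)f(Ry)\,d\sigma(y)$ with respect to the rotation $R$ shows that $T$ commutes with the vector fields $x_i\partial_j-x_j\partial_i$, $i<j$. These fields span the tangent spaces and their squares sum to $\Delta$. Thus $T$ is bounded on $C^2(\mathcal S)$ and commutes with $\Delta$.

The Jacobian computation then gives $\partial_tH(\mu_t)=-B(\Delta\rho_t,\rho_t)$. Taking (6) as the definition of $Q$, we obtain a symmetric form that is continuous on $C^2(\mathcal S)$. The induction is unchanged, and polynomials are dense in $C^2(\mathcal S)$, so (3) holds. The continuity equation again gives $\partial_tE_K[\mu_t]=\int\|v_t\|^2d\mu_t\geq0$, so the linear lower bound holds for as long as the solution exists.
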